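# Higher Derivatives of Orthogonally Invariant Matrix Functions: Reduction to 2×2 Blocks and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonally invariant function of an $m\times n$ matrix has the form $F=f\circ\sigma$. Its second derivative is the Hessian of $f$ plus a curvature term built from pairs of singular values. We prove that this term governs the derivatives of all orders. For every $k$ and every orthogonally invariant norm, the norm of $D^kF(X)$ is bounded by iterates of the curvature term over disjoint pairs, with a constant that depends only on $k$. The estimate is two-sided at every point when $m\ge n+\lfloor k/2\rfloor$, and so is its analogue for symmetric matrices. For all $m\geq n$, the Lipschitz constant of $D^{k-1}F$ is equivalent to that of its restriction to block diagonal matrices with $2\times2$ blocks. Restricting instead to diagonal matrices loses a factor of exact order $n^{\max(0,1-2/p)}$ in the Schatten $p$-norm, for every $k\ge2$. The main theorem contains the matrix form of the Potapov–Skripka–Sukochev estimate for trace functions.

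## 1. Introduction

Many models in matrix optimization have the form
$$\min_{X\in\mathbb M_{m,n}}\ \phi(X)+F(X),\tag{P}$$
where $\mathbb M_{m,n}$ is the space of real $m\times n$ matrices, $n\le m$, the loss $\phi$ is smooth, and $F(UXV)=F(X)$ for all orthogonal $U,V$. Such a function can be written as $F=f\circ\sigma$. Here $\sigma(X)$ is the nonincreasing vector of singular values, and $f$ is *absolutely symmetric*, that is, invariant under signed permutations. Schatten norms, Ky Fan norms and their smooth approximations are typical examples.

A long line of work reads properties of $F$ off $f$. Lewis [9] did this for convexity and differentiability. For functions of eigenvalues, Ball [2], Sylvester [19] and Šilhavý [17] established the transfer of $C^k$ smoothness, Lewis and Sendov [10] computed the Hessian, and Sendov [16] studied formulas of higher order. Nonsmooth second-order results were obtained by Mohammadi and Sarabi [13] and by Ding, Sarabi and Wang [5] for eigenvalues, and by He, Kan and Song [7] for singular values. The formula in [7] expresses the second subderivative of $F$ as that of $f$ plus a curvature term. For smooth $f$, the coefficients of this term are
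$$\frac{\partial_af-\partial_bf}{x_a-x_b},\qquad \frac{\partial_af+\partial_bf}{x_a+x_b},\qquad \frac{\partial_af}{x_a},\qquad x=\sigma(X).\tag{1.1}$$

To know how far a Taylor model of (P) can be trusted, one needs the size of the next derivative in the norm that suits the problem. The formulas do not reveal it. From order three on they contain sums over cycles $H_{ab}H_{bc}\cdots H_{za}$, and termwise estimates lose powers of $n$. For trace functions of Hermitian matrices this difficulty was overcome by Potapov, Skripka and Sukochev [14], who settled Koplienko's conjecture by proving
$$\Big|\frac{d^k}{dt^k}\operatorname{tr}\varphi(X+tH)\Big|\le C_k\,\|\varphi^{(k)}\|_\infty\sum_l\sigma_l(H)^k.\tag{1.2}$$
Their methods gave the optimal smoothness of the Schatten norms [15], and Heinävaara [8] later found positivity properties of the same derivatives. Arunachalam and Yao [1] estimated third derivatives for one particular nonseparable mollifier.

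This paper determines the size of $D^kF$ for arbitrary $f$, arbitrary $k$ and an arbitrary orthogonally invariant norm. Let $\mathcal L$ be a weighted sum of the operators in (1.1) over *disjoint* sets of indices. Theorem 5.1 shows that the norm of $D^kF(X)$ is governed by the numbers
$$\partial_u^{\,k-2r}\mathcal L^r f(\sigma(X)),\qquad 0\le 2r\le k,$$
with constants independent of $m$, $n$, $f$, $X$ and the norm. These numbers are derivatives of $F$ along direct sums of blocks of size at most $2\times2$.

The proof uses several classical devices: Whitney's extension theorem [18], pointwise gradients and Lipschitz truncation in the manner of Hajłasz [6], shifted grids, Littlewood's mixed norm inequality [4], and convexity arguments of Clarkson–McCarthy type [11]. Sums indexed by graphs of matrices, without a variable symbol, were estimated by Mingo and Speicher [12]. We do not use (1.2).

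Section 2 fixes notation and introduces the curvature operators. Section 3 estimates sums over connected graphs. Section 4 applies this estimate to the connected terms of $D^kF$. Section 5 contains the main theorem, its consequences, and an application to (P).

## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $E_{ab}$ for matrix units, $|\cdot|$ for the Euclidean norm, $\partial_u$ for the derivative along $u$, and $c^\downarrow$ for the nonincreasing rearrangement of $c$. **The letter $C$ denotes positive constants that depend only on $k$.**

Throughout, $\nu$ is an absolutely symmetric norm on $\mathbb R^n$ with $\nu(e_1)=1$, and $\|H\|_\nu=\nu(\sigma(H))$. Up to scaling, these are all the orthogonally invariant norms. Vectors and lists of singular values are padded with zeros when necessary. We put
$$\|D^kF(X)\|_\nu=\max\{|D^kF(X)[H,\dots,H]|:\|H\|_\nu\le1\},$$
and similarly for $f$. By polarization, this is within a factor $C$ of the multilinear norm.

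We use the following facts from matrix analysis [3]. For convex $\Phi$, the function $\operatorname{tr}\Phi(Y)$ is convex on Hermitian matrices and does not increase under pinching. If also $\Phi(0)=0$, it is superadditive on positive semidefinite matrices. Horn's inequality states that
$$\sum_{l\le\rho}\sigma_l(Z_1\cdots Z_t)\le\sum_{l\le\rho}\sigma_l(Z_1)\cdots\sigma_l(Z_t).$$

Littlewood's inequality [4], a consequence of Khintchine's, states that every finite array $b$ satisfies
$$\sum_{j_1}\Big(\sum_{j_2,\dots,j_p}|b(j)|^2\Big)^{1/2}\le C_p\max_{|\varepsilon_v|\le1}\Big|\sum_j b(j)\,\varepsilon_1(j_1)\cdots\varepsilon_p(j_p)\Big|.\tag{2.1}$$

Suppose that, independently for each $j$, signs $\varepsilon_1(j),\dots,\varepsilon_t(j)$ are chosen uniformly subject to their product being $1$. Then
$$\mathbb E\,\varepsilon_1(j_1)\cdots\varepsilon_t(j_t)=\mathbf 1\{j_1=\dots=j_t\}.\tag{2.2}$$

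Let $C^{s-1,1}(\mathbb R^q)$ consist of the functions whose derivatives of order $s-1$ are Lipschitz. We need Whitney's theorem [18, Ch. VI] in its homogeneous form. Let $\mathcal A\subset\mathbb R^q$ be finite, and let polynomials $P_z$, $z\in\mathcal A$, of degree less than $s$ satisfy
$$|\partial^\beta(P_z-P_{z'})(z)|\le\lambda|z-z'|^{s-|\beta|},\qquad|\beta|<s.$$
Then some $\psi\in C^{s-1,1}(\mathbb R^q)$ with $\|D^s\psi\|_\infty\le C_{q,s}\lambda$ has Taylor polynomial $P_z$ at each $z\in\mathcal A$.

For nonempty lists $K_1,\dots,K_q$ of real knots, with repetitions allowed, $\psi[K_1;\dots;K_q]$ denotes the divided difference taken over $K_j$ in the $j$th variable. Its order is $s=\sum_j(|K_j|-1)$, and its absolute value is at most $\|D^s\psi\|_\infty$. It is a linear combination of derivatives of $\psi$ on $K_1\times\dots\times K_q$. If some list contains two different knots, only derivatives of order less than $s$ occur. In that case the definition and the bound extend to $C^{s-1,1}$.

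### 2.2 Singular Values and Curvature Operators

A vector $x$ is *generic* if $x_1>\dots>x_n>0$. The map $\sigma$ is then analytic near $X=\operatorname{diag}(x)$. Thus $F=f\circ\sigma$ is smooth near $X$ for any smooth function $f$ defined near $x$, and no symmetry is needed.

The *long roots* are $e_a\pm e_b$ with $a<b$, and the *short roots* are the $e_a$. For a root $\alpha$, let $s_\alpha$ be the reflection in $\alpha^\perp$ and put
$$\Lambda_\alpha f(y)=\partial_\alpha f(y)/\langle\alpha,y\rangle .$$
These are the operators in (1.1). A *matching* is a family of roots $\alpha_j$ with disjoint supports. Given weights $h=(h_j)$, we set $\mathcal L=\sum_jh_j^2\Lambda_{\alpha_j}$ and define
$$N_k(f,x)=\max\big|\partial_u^{\,k-2r}\mathcal L^rf(x)\big|.\tag{2.3}$$
The maximum is over $0\le2r\le k$, $\nu(u)\le1$, $\nu(h)\le1$, and all matchings with at most $k/2$ short roots.

The operators $\Lambda_{\alpha_j}$ of a matching commute. Let $\mathcal L_i=\sum_j\pm h_{ij}^2\Lambda_{\alpha_j}$ be built on one matching allowed in (2.3), and let $\nu(h_i)\le1$ and $\nu(u_i)\le1$. Separating the signs and polarizing gives
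$$|\partial_{u_1}\cdots\partial_{u_{k-2r}}\mathcal L_1\cdots\mathcal L_rf(x)|\le CN_k(f,x).\tag{2.4}$$

**Lemma 2.1.** *Let $x$ be generic and let $Z=\sum_jh_jZ_j$. Here $Z_j=E_{ab}\mp E_{ba}$ if $\alpha_j=e_a\pm e_b$, and $Z_j=\sqrt2E_{ba}$ if $\alpha_j=e_a$, with a different row $b>n$ for each short root. Then $\|Z\|_\nu\le2\nu(h)$ and*
$$D^kF(X)[\operatorname{diag}u_1,\dots,\operatorname{diag}u_{k-2r},Z,\dots,Z]=\frac{(2r)!}{r!}\,\partial_{u_1}\cdots\partial_{u_{k-2r}}\mathcal L^rf(x).\tag{2.5}$$

*Proof.* The matrix $Z$ is a direct sum of $2\times2$ and $2\times1$ blocks, which gives the norm bound. Write $y=y^\perp+\sum_jv_j\alpha_j$ with $y^\perp$ orthogonal to the matching. For $y$ near $x$ and small $t$, a computation in each block shows that $\sigma(\operatorname{diag}(y)+tZ)$ is obtained from $y$ by the substitution
$$v_j\mapsto\big(v_j^2+2t^2h_j^2/|\alpha_j|^2\big)^{1/2}.\tag{2.6}$$
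This is the flow of the vector field $\mathcal L$ at time $t^2$. Expand in $t$ and differentiate in $y$. ∎

If $f\circ s_\alpha=f$, then
$$\Lambda_\alpha f(y)=|\alpha|^{-2}\int_0^1(\partial_\alpha^2f)(M_ty)\,dt,\qquad M_t=\tfrac{1+t}2I+\tfrac{1-t}2s_\alpha .\tag{2.7}$$
The map $M_t$ is a contraction for $\nu$ and for $|\cdot|$. Also, $\Lambda_{\alpha_j}$ preserves invariance under the reflections of its matching. Hence, for absolutely symmetric $f\in C^k$, the expressions in (2.3) extend continuously to all $x$, and
$$|\partial_u^{\,k-2r}\mathcal L^rf(x)|\le C\,\nu(u)^{k-2r}|h|^{2r}\sup_{|y|\le|x|}\|D^kf(y)\|_\nu .\tag{2.8}$$

The next lemma is an approximate converse of (2.7).

**Lemma 2.2.** *Let $P$ be a polynomial of degree less than $k$ on $\mathbb R^I$, where $|I|\le3k$. Let $\alpha$ be a root supported in $I$ with $0<\langle\alpha,x\rangle\le\eta$. Suppose that $|\partial^\beta\Lambda_\alpha^rP(x)|\le\lambda$ whenever $r\ge1$ and $|\beta|+2r=k$. Then $|P-P\circ s_\alpha|\le C\lambda\eta^k$ on the ball $|y-x|\le\eta$.*

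*Proof.* Use $v=\langle\alpha,y\rangle$ and orthonormal coordinates $y'$ on $\alpha^\perp$. Write $P=\sum_\beta(y'-x')^\beta\sum_{j<l}p_{\beta j}v^j$, where $l=k-|\beta|$. For $1\le r\le l/2$, the operator $\partial_v^{l-2r}(v^{-1}\partial_v)^r$ annihilates $v^j$ if $j$ is even or $j>2r$. For odd $j<2r$ it gives a nonzero multiple of $v^{j-l}$. The hypotheses therefore form a triangular system for the odd coefficients. It yields $|p_{\beta j}|\le C\lambda\langle\alpha,x\rangle^{l-j}$ for odd $j$, and the claim follows. ∎

## 3. Estimates for Graph Sums

In this section $k\ge2$. For $\theta\ge0$ and Hermitian $Y$, put
$$\Phi(t)=(t-\theta^2)_+^{k/2},\qquad\mathcal E(Y)=\operatorname{tr}\Phi(Y^2).$$
Both $\Phi(t)$ and $\Phi(t^2)$ are convex, so pinching does not increase $\mathcal E$.

**Lemma 3.1.** *Let $A$ be a pinching of $Y$, let $N=Y-A$, and let $\rho\geq0$ be an integer. Consider*
$$M=U_0\,N\,U_1A^{a_1}\,N\,U_2A^{a_2}\cdots N\,U_tA^{a_t},$$
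*where the $U_j$ are contractions commuting with $A$, the $a_j$ are nonnegative integers, $t\ge2$, $t+\sum a_j=k$, and $a_t\le a_{t-1}$. Then*
$$\sum_{l\le\rho}\sigma_l(M)\le CJ,\qquad J=\mathcal E(Y)-\mathcal E(A)+\rho\theta^k.$$

*Proof.* Put $W=A+N/2$, so that $\frac12(Y^2+A^2)=W^2+N^2/4$. Convexity, superadditivity and pinching give
$$\tfrac12\big(\mathcal E(Y)+\mathcal E(A)\big)\ge\mathcal E(W)+\mathcal E(N/2)\ge\mathcal E(A)+\mathcal E(N/2).$$
Therefore
$$\sum_{l\le\rho}\sigma_l(N)^k\le CJ.\tag{3.1}$$
If $k=2$, Horn's inequality finishes the proof.

Let $k>2$ and $\kappa=(k-2)/2$, and denote the pinching by $\Pi$. Since $\Pi(Y^2)=A^2+\Pi(N^2)$, we have
$$\mathcal E(Y)\ge\operatorname{tr}\Phi\big(A^2+\Pi(N^2)\big)\ge\mathcal E(A)+\operatorname{tr}\big(\Phi'(A^2)N^2\big).$$
Moreover, $|A|^{k-2}\preceq C\Phi'(A^2)+C\theta^{k-2}I$. With (3.1) and Young's inequality, this yields
$$\sum_{l\le\rho}\sigma_l(|A|^\kappa N)^2\le CJ.\tag{3.2}$$

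By the three lines theorem applied to exterior powers, $\prod_{l\le j}\sigma_l(|A|^aN|A|^b)$ is log-convex in $(a,b)$. Suppose that $a,b\ge0$ and $\vartheta=(a+b)/\kappa\le1$. Then $\sigma(|A|^aN|A|^b)$ is weakly log-majorized by $\sigma(N)^{1-\vartheta}\sigma(|A|^\kappa N)^\vartheta$. Hölder's inequality, (3.1) and (3.2) give
$$\sum_{l\le\rho}\sigma_l(|A|^aN|A|^b)^{k/(a+b+1)}\le CJ.\tag{3.3}$$

Now distribute the powers of $|A|$ in $M$ among the adjacent factors $N$. Split $a_j$ equally for $j\le t-2$. Split $a_{t-1}$ into $(a_{t-1}+a_t)/2$ on the left and $(a_{t-1}-a_t)/2$ on the right, and give all of $a_t$ to the last $N$. Each $N$ receives a total exponent of at most $\frac12\sum a_j\le\kappa$.

Thus $M$ is a product of contractions and $t$ factors covered by (3.3), and the reciprocals of their exponents $k/(a+b+1)$ sum to $1$. The inequalities of Horn and Hölder complete the proof. ∎

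Fix a generic $x$ and $H\in\mathbb M_{m,n}$, and set $x_a=0$ for $a>n$. By a *graph* we mean a multigraph $\Gamma$ on $V=[p]$ with $k$ oriented edges, possibly with loops, and without isolated vertices. For $i:V\to[m]$ and an edge $e=(v,v')$, write $i(e)=(i(v),i(v'))$. We also write $x_i=(x_{i(v)})_{v\in V}\in\mathbb R^p$.

Let $V_0\subset V$ be a set in which no edge ends. Let $\mathcal I$ be the set of injective maps $i$ such that $i(v)>n$ exactly for $v\in V_0$.

A *knot system* consists of a partition of the edges into $q$ closed walks, in which an edge may be traversed in either direction, and of lists $K_1(z),\dots,K_q(z)$ of expressions $\pm z_v$, such that:

- the length of $K_j$ is the length of the $j$th walk;
- the vertices occurring in $K_j$ are exactly the vertices of that walk outside $V_0$;
- if the walk meets $V_0$, some vertex occurs in $K_j$ with both signs.

The divided difference $\psi[K(z)]=\psi[K_1(z);\dots;K_q(z)]$ has order $s=k-q$. If $\Gamma$ has an edge that is not a loop, then for each $i\in\mathcal I$ some list $K_j(x_i)$ contains two different knots.

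**Proposition 3.2.** *Let $\Gamma$ be connected with $p\ge2$, and fix a knot system. Let $B\subset[n]$ and $G=\{\pm x_a:a\in[n]\setminus B\}$. Suppose that $\psi\in C^{s-1,1}(\mathbb R^q)$, that $\|D^s\psi\|_\infty\le1$, and that the derivatives of $\psi$ of order less than $s$ vanish on $G^q$. Then*
$$\Big|\sum_{i\in\mathcal I}\psi[K(x_i)]\prod_eH_{i(e)}\Big|\le C\Sigma,\qquad\Sigma=\sum_{l\le|B|}\sigma_l(H)^k.$$

*Proof.* Color the indices independently by uniformly chosen vertices, and keep only the maps for which $i(v)$ has color $v$ for all $v$. An injective map is kept with probability $p^{-p}$, and $p\le k$. We may therefore replace $\mathcal I$ by a product $\prod_vS_v$ of disjoint sets, with $S_v\subset[n]$ for $v\notin V_0$ and $S_v\subset[m]\setminus[n]$ for $v\in V_0$. For a function $\tau$ on $\mathbb R^p$, put
$$\langle\tau\rangle=\sum_{i\in\prod S_v}\tau(x_i)\prod_eH_{i(e)}.$$

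*Step 1: product symbols.* For $\iota\in\{0,1\}$ and $\ell\in3^{\mathbb Z}$, the *$\ell$-cells* of grid $\iota$ are the half-open intervals between consecutive points of $\ell(\mathbb Z+\iota/2)$. In each grid the cells are nested. Fix a grid. For $\ell'\le\ell$, let $\langle\tau\rangle_{\ell,\ell'}$ be the part of $\langle\tau\rangle$ in which the coordinates of $x_i$ all lie in one $\ell$-cell but do not all lie in one $\ell'$-cell.

Take $\theta=2\sigma_{|B|+1}(H)$. We claim that there is a nondecreasing function $\mathsf e(\ell)$ with $0\le\mathsf e\le C\Sigma$ such that
$$|\langle g_1\otimes\dots\otimes g_p\rangle_{\ell,\ell'}|\le C\big(\mathsf e(\ell)-\mathsf e(\ell')+\rho\theta^k\big).\tag{3.4}$$
Here the $g_v$ are any functions bounded by $1$ and constant on $\ell'$-cells such that, for some $v$, $g_v(x_a)\ne0$ for at most $\rho$ indices $a\in S_v$.

To prove this, take an Euler tour of $\Gamma$, and use (2.2) to force repeated visits to a vertex to carry the same index. This gives
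$$\langle g_1\otimes\dots\otimes g_p\rangle=\mathbb E\operatorname{tr}(U_1H_1\cdots U_kH_k).$$
Each $H_l$ is a submatrix of $H$ or $H^T$, padded to size $m\times m$ and multiplied by random diagonal signs. Each $U_l$ is $\operatorname{diag}(g_v(x_a))_a$ at the first visit to $v$, and the identity at later visits.

For a uniformly random complex number $\zeta$ with $|\zeta|=1$, and with $l$ taken modulo $k$, put
$$\mathbf H=\sum_{l=1}^k\big(\zeta H_l\otimes E_{l,l+1}+\bar\zeta H_l^T\otimes E_{l+1,l}\big),\qquad\mathsf e(\ell)=\mathbb E\,\mathcal E(\Pi_\ell\mathbf H).$$
Here $\Pi_\ell$ deletes the entries whose indices $a,b\in[m]$ have $x_a,x_b$ in different $\ell$-cells. The function $\mathsf e$ is nondecreasing because the cells are nested.

Splitting off the $|B|$ largest singular values of $H$ writes $\mathbf H$ as the sum of two matrices. One has operator norm at most $\theta$. The other has rank at most $2k|B|$, and the $k$th powers of its singular values sum to at most $C\Sigma$. Hence $\mathsf e\le C\Sigma$.

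Let $A_l=\Pi_{\ell'}H_l$ and $N_l=\Pi_\ell H_l-A_l$. The sum in (3.4) equals
$$\mathbb E\Big(\operatorname{tr}\prod_lU_l(A_l+N_l)-\operatorname{tr}\prod_lU_lA_l\Big).$$
In its expansion, words with exactly one factor $N_l$ have zero trace. Every remaining word has at least two such factors, and it has a factor $U_lA_l$ or $U_lN_l$ with at most $\rho$ nonzero rows.

Rotate such a word so that it begins with some $U_lN_l$ and ends with a shortest run of factors $A$, possibly empty. It is then the coefficient of $\zeta^k$ in a diagonal block of the corresponding word in $\mathbf A=\Pi_{\ell'}\mathbf H$, $\mathbf N=\Pi_\ell\mathbf H-\mathbf A$ and the $U_l\otimes I$. The matrices $U_l\otimes I$ commute with $\mathbf A$. Since the original word has rank at most $\rho$, its trace is bounded by the sum of its $\rho$ largest singular values. Lemma 3.1, averaged over $\zeta$ and the signs, proves (3.4).

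*Step 2: decomposition into scales.* Let $\eta\in C_c^\infty(\mathbb R^q)$ have integral $1$ and vanishing moments of orders $1,\dots,s-1$, and let $\eta_\delta=\delta^{-q}\eta(\cdot/\delta)$. Choose $\omega_\delta:\mathbb R\to[0,1]$ equal to $1$ within distance $2\delta$ of $G$ and to $0$ beyond distance $4\delta$, with $|\omega_\delta^{(j)}|\le C_j\delta^{-j}$. Put
$$\psi^\delta=(1-\omega_\delta^{\otimes q})\,(\psi*\eta_\delta).$$
Then $\psi^\delta\to\psi$ in $C^{s-1}$ as $\delta\to0$. Taylor's formula and the vanishing on $G^q$ give
$$|\partial^\beta\psi^\delta|\le C\delta^{s-|\beta|}\quad(|\beta|\ge s),\qquad|\partial^\beta(\psi^\delta-\psi^{3\delta})|\le C\delta^{s-|\beta|}\quad(|\beta|\ge0).\tag{3.5}$$
Only orders up to $2k+2$ will be needed.

Let $d(z)=(\sum_v(z_v-z_1)^2)^{1/2}$, which is positive at every $x_i$. Choose $\chi\in C_c^\infty(1/3,3)$ with $\sum_{R\in3^{\mathbb Z}}\chi(t/R)=1$ for $t>0$. Choose smooth $1$-periodic functions with $\chi_0+\chi_1=1$, where $\chi_\iota$ vanishes within $1/5$ of $\mathbb Z+\iota/2$. For $j\ge k$ and $\delta=3^{-j}R$, define
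$$\tau_{\iota,R,j}(z)=\chi\Big(\frac{d(z)}R\Big)\chi_\iota\Big(\frac{z_1}{27R}\Big)\cdot\begin{cases}\psi^\delta[K(z)],&j=k,\\(\psi^\delta-\psi^{3\delta})[K(z)],&j>k.\end{cases}$$
At every $x_i$ these functions sum to $\psi[K(x_i)]$. On the support of $\tau_{\iota,R,j}$, the coordinates all lie in one $27R$-cell of grid $\iota$ and do not all lie in one $\delta$-cell.

*Step 3: decay.* Fix $\tau=\tau_{\iota,R,j}$ and put
$$w(z)=\max_{\mathsf T}\prod_{vv'\in\mathsf T}(1+|z_v-z_{v'}|/\delta)^{-1},$$
where $\mathsf T$ runs over all spanning trees on $V$. We claim that, within distance $C\delta$ of any $x_i$,
$$|\partial^\beta\tau|\le C\delta^{-|\beta|}w(x_i),\qquad|\beta|\le p+2.\tag{3.6}$$
For $j=k$ this follows from (3.5), since $w\ge1/C$ near the support.

Let $j>k$. A divided difference of $g$ on $l$ knots with consecutive gaps $\gamma_1,\dots,\gamma_{l-1}$ is an integral of values $\delta^{t-l+1}g^{(t)}$, $t<l$, against signed measures of total mass at most $C\prod_\mu(1+\gamma_\mu/\delta)^{-1}$. If the knots have diameter at most $\delta$, this is the Hermite–Genocchi formula. Otherwise it follows by induction from the recursion that deletes the two extreme knots.

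Differentiation with respect to a knot repeats that knot and adds a zero gap. So (3.5) bounds $\delta^{|\beta|}|\partial^\beta\tau|$ by $C\prod(1+\gamma/\delta)^{-1}$, with the product over the gaps of all the lists. Moving the point by $C\delta$ changes this product by a bounded factor, so we may evaluate it at $z=x_i$.

A gap between consecutive knots $\pm z_v$ and $\pm z_{v'}$ is at least $|z_v-z_{v'}|$. Regard it as a link $vv'$. These links connect the vertices of each walk outside $V_0$. If the walk meets $V_0$, they still do so after the gap containing $0$ is removed, because some vertex occurs with both signs. That gap is at least $z_v$ for some $v$, so it can serve as a link from $v$ to $V_0$. Vertices of $V_0$ are linked to each other at no cost. Since $\Gamma$ is connected, the links contain a spanning tree. This proves (3.6).

*Step 4: summation.* A product $Q=\prod_vQ_v$ of $\delta$-cells is *active* if it contains a point $x_i$ with $\tau(x_i)\ne0$. Multiplying by a cutoff and expanding in a Fourier series, we obtain on each active cube
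$$\tau(z)=\sum_{\xi\in\mathbb Z^p}a_\xi(Q)e^{\mathrm i\langle\xi,z\rangle/\delta},\qquad|a_\xi(Q)|\le C(1+|\xi|)^{-p-2}\sup_Qw .$$
On such a cube $d(x_i)\ge3^{j-1}\delta$, so every spanning tree has an edge of length at least $3^j\delta/C$. Summing along the tree gives
$$\sup_{Q_1}\Big(\sum_{Q_2,\dots,Q_p}|a_\xi(Q)|^2\Big)^{1/2}\le C(1+|\xi|)^{-p-2}3^{-j/2}.\tag{3.7}$$
We also have $\langle\tau\rangle=\sum_\xi\sum_{Q\text{ active}}a_\xi(Q)b_\xi(Q)$, where $b_\xi(Q)=\langle\mathbf 1_Qe^{\mathrm i\langle\xi,\cdot\rangle/\delta}\rangle_{27R,\delta}$.

Call a cell *free* if it does not meet $G$. Because of the cutoff in $\psi^\delta$, every active cube has a free factor $Q_v$ with $v\notin V_0$. We divide the active cubes into at most $p+1$ classes.

The first class consists of those whose $27R$-cell is free. For these, $b_\xi(Q)$ is unchanged if the columns of $H$ outside $B$ are replaced by zero. Step 1 applies to this matrix with $\theta=0$ and gives a second nondecreasing function $\mathsf e'\le C\Sigma$.

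The other cubes are classified by the first $v\notin V_0$ for which $Q_v$ is free. In class $v$, the number $b_\xi(Q)$ is unchanged if $z_v$ is restricted to the free $\delta$-cells whose $27R$-cell is not free. Let $\rho_{R,j}$ count the indices $a\le n$ with $x_a$ in those cells. Such indices belong to $B$, and each is counted for at most $j+3$ values of $R$. Thus
$$\sum_R\rho_{R,j}\le(j+3)|B|.$$

In each class, apply the Cauchy–Schwarz inequality, (3.7) and (2.1) to the modified array $b_\xi$. It remains to estimate $\langle g_1\otimes\dots\otimes g_p\rangle_{27R,\delta}$ for $g_v(t)=\varepsilon_v(t)e^{\mathrm i\xi_vt/\delta}$, where $\varepsilon_v$ is bounded by $1$ and constant on $\delta$-cells.

Approximate each $g_v$ by its values at the centers of the $\delta'$-cells, where $\delta'=3^{-j'}\delta$ and $j'\geq0$. Successive approximations differ by at most $C|\xi|3^{-j'}$. Telescope the products, and apply (3.4) using $\langle\cdot\rangle_{27R,\delta}=\langle\cdot\rangle_{27R,\delta'}-\langle\cdot\rangle_{\delta,\delta'}$. After summing over $\xi$, and with $\bar{\mathsf e}=\mathsf e+\mathsf e'$, we get
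$$|\langle\tau_{\iota,R,j}\rangle|\le C3^{-j/2}\sum_{j'\ge0}3^{-j'}\Big(\bar{\mathsf e}(27R)-\bar{\mathsf e}(3^{-j-j'}R)+\rho_{R,j}\theta^k\Big).$$
Since $\bar{\mathsf e}$ is monotone and $|B|\theta^k\le C\Sigma$, the sum of the bracket over $R$ is at most $C(j+j'+3)\Sigma$. Summing over $j'$, $j$ and $\iota$ completes the proof. ∎

## 4. Connected Terms of the Derivative

We keep $x$ generic and $H$ fixed. For a smooth function $f$ near $x$ and a graph $\Gamma$ with edges $e_1,\dots,e_k$, put
$$T_\Gamma f=\sum_iD^kF(X)[E_{i(e_1)},\dots,E_{i(e_k)}]\prod_lH_{i(e_l)}.$$
The sum is over the injective maps for which all these entries exist. Since $D\sigma(X)[E_{ab}]=0$ for $a\ne b$, the number $T_\Gamma f$ depends only on derivatives of $f$ of order less than $k$, unless all edges are loops.

Let $k\geq2$. We shall replace $f$ by a sum of absolutely symmetric polynomials of the form
$$f_\psi(y)=\frac1{2^qq!}\sum_{a\in[n]^q}\ \sum_{\varepsilon\in\{\pm1\}^q}\int_{\varepsilon_1x_{a_1}}^{\varepsilon_1y_{a_1}}\cdots\int_{\varepsilon_qx_{a_q}}^{\varepsilon_qy_{a_q}}\psi(t)\,dt_q\cdots dt_1,$$
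where $\psi$ is a polynomial on $\mathbb R^q$.

**Lemma 4.1.** *For any graph $\Gamma$, any $V_0$ and $i\in\mathcal I$, the number $D^k(f_\psi\circ\sigma)(X)[E_{i(e_1)},\dots,E_{i(e_k)}]$ is a linear combination of the numbers $\psi[K(x_i)]$ over knot systems. The coefficients do not depend on $i$ or $\psi$, and their absolute values sum to at most $C$.*

*Proof.* By linearity, assume that $\psi=g_1'\otimes\dots\otimes g_q'$. With $\mathcal B(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, we have
$$2^qq!\,f_\psi(\sigma(Y))=\prod_j\big(\operatorname{tr}g_j(\mathcal B(Y))-\operatorname{tr}g_j(\mathcal B(X))\big).$$
Each factor vanishes at $X$, so Leibniz's rule distributes the edges into $q$ nonempty groups. The derivative of $\operatorname{tr}g(\mathcal B(Y))$ in directions $Z_1,\dots,Z_l$ is the sum, over their cyclic orders, of
$$\frac1{2\pi\mathrm i}\oint g'(t)\operatorname{tr}\prod_{\mu=1}^l\big((t-\mathcal B(X))^{-1}\mathcal B(Z_\mu)\big)\,dt .$$

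For matrix units, this trace is a sum over closed walks. A visit to the index $a$ contributes $t/(t^2-x_a^2)$ if both adjacent edges are oriented away from it (a source) or both toward it (a sink). Otherwise it contributes $x_a/(t^2-x_a^2)$.

Sources and sinks alternate along a closed walk. A visit to $a>n$ is a source and contributes $1/t$. Combine it with the next sink $b$, which has $b\le n$, to obtain $1/((t-x_b)(t+x_b))$. Every remaining visit contributes $\frac12\big((t-x_a)^{-1}\pm(t+x_a)^{-1}\big)$. After expansion, the integrals are divided differences of $g'$ on lists of the required form. ∎

A *test* is an operator $\mathcal T=\partial^\beta\Lambda_\alpha^r$ with $r\ge1$ and $|\beta|+2r=k$, where $\alpha$ is either a long root or a short root $e_a$ with $a>n-2k$. Its *support* is the union of the supports of $\alpha$ and $\beta$, and has at most $k$ elements. A vector $c\in[0,\infty)^n$ *controls* $f$ if
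$$|\mathcal Tf(x)|\le\max_{a\in\operatorname{supp}\mathcal T}c_a\quad\text{for every test }\mathcal T.$$
We put $\bar c_a=\max\{c_b:|b-a|\le3k\}$. The *width* of $f$ is the largest number of distinct variables in a monomial in $y-x$ of its Taylor polynomial of degree $k-1$.

**Lemma 4.2.** *Suppose that $f$ has width $q\ge1$ and is controlled by $c$. Put $s=k-q$ and $G_\lambda=\{\pm x_a:\bar c_a\le\lambda\}$. There are a polynomial $\psi$ and functions $\psi_\lambda\in C^{s-1,1}(\mathbb R^q)$, $\lambda>0$, such that:*

(i) *$\|D^s\psi_\lambda\|_\infty\le C\lambda$;*

(ii) *$\psi_\lambda$ and $\psi$ have the same derivatives of order less than $s$ on $G_\lambda^q$;*

(iii) *$f-f_\psi$ has width less than $q$.*

*Proof.* Tests have order less than $k$, so we may assume that $f$ is a polynomial of degree less than $k$. Call $z=(\varepsilon_1x_{a_1},\dots,\varepsilon_qx_{a_q})$ *simple* if the $a_j$ are distinct, and let $\mathcal A$ be the set of simple points. For such a point put
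$$b_j=\varepsilon_je_{a_j},\qquad c(z)=\max\{c_a:|a-a_j|\le2k\text{ for some }j\}.$$
Since $f$ has width $q$, there is a polynomial $P_z$ of degree less than $s$ with
$$\partial_{b_1}\cdots\partial_{b_q}f(y)=P_z(\langle b_1,y\rangle,\dots,\langle b_q,y\rangle).$$
We claim that distinct simple points $z,z'$ satisfy
$$|\partial^\beta(P_z-P_{z'})(z)|\le C\max\{c(z),c(z')\}\,\eta^{s-|\beta|},\qquad\eta=|z-z'|.\tag{4.1}$$

Let $I$ be the set of indices of $z$ and $z'$. We first construct a signed permutation $W$ of $I$ with $Wb_j=b_j'$ for all $j$. Start with $W_0$ equal to the identity. Suppose that $W_{j-1}$ matches the first $j-1$ vectors and moves $x$ by at most $C\eta$. If it also matches $b_j$, keep it. Otherwise $W_{j-1}b_j-b_j'$ is a multiple of a root $\alpha$. This root is orthogonal to $b_1',\dots,b_{j-1}'$ and has $\langle\alpha,x\rangle\le C\eta$, so we take $W_j=s_\alpha W_{j-1}$. Finally put $W=W_q$.

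If a short reflection $s_{e_a}$ with $a\le n-2k$ occurs in $W$, choose $a'\in(a,a+2k]\setminus I$ and replace it by
$$s_{e_a}s_{e_{a'}}=s_{e_a-e_{a'}}s_{e_a+e_{a'}}.$$
This does not change the action on $\mathbb R^I$. The two new roots also have $\langle\alpha,x\rangle\le C\eta$, since $x_{a'}<x_a$.

Now $W$ is a product of at most $2q$ reflections in roots allowed in tests, and it involves at most $3q$ variables. Freeze the other variables at $x$. Lemma 2.2 and telescoping give $|f-f\circ W|\le C\max\{c(z),c(z')\}\eta^k$ on the ball of radius $\eta$ about $x$. The derivatives of this polynomial obey the corresponding bounds. Applying $\partial_{b_1}\cdots\partial_{b_q}$ proves (4.1).

By (4.1) and Whitney's theorem, the polynomials $P_z$ with $c(z)\le\lambda$ extend to a function $\psi^0_\lambda$ with $\|D^s\psi^0_\lambda\|_\infty\le C\lambda$. If there are no such points, take $\psi^0_\lambda=0$.

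We next make these extensions agree at points that are not simple. Let $(\varphi_Q)$ be a Whitney partition of unity on $\mathbb R^q\setminus\mathcal A$. Let $z_Q$ minimize $c(\cdot)$ among the points of $\mathcal A$ that are nearest to some point of $\operatorname{supp}\varphi_Q$. Put
$$\psi_\lambda=\psi^0_\lambda+\sum_{Q:\ c(z_Q)\le\lambda}\varphi_Q\,(P_{z_Q}-\psi^0_\lambda).$$
The summands have bounded overlap, and their derivatives of order $j\le s$ are at most $C\lambda\operatorname{dist}(\cdot,\mathcal A)^{s-j}$. This gives (i), and the Taylor polynomials on $\mathcal A$ are unchanged.

Let $z\in G_\lambda^q$. If $z$ is simple, then $c(z)\le\lambda$ and $\psi_\lambda$ has Taylor polynomial $P_z$ there. Otherwise let $z^*$ be a nearest simple point. Each index of $z^*$ differs from the corresponding index of $z$ by less than $q$, since otherwise an unused index would give a closer point. Hence $c(z^*)\le\lambda$, and $\psi_\lambda=\sum_Q\varphi_QP_{z_Q}$ near $z$.

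In both cases the Taylor polynomial at $z$ does not depend on $\lambda$. Let $\psi$ be a polynomial that interpolates these data on $\{\pm x_1,\dots,\pm x_n\}^q$. This gives (ii).

Finally, each term of $f_\psi$ involves at most $q$ variables. For distinct $a_1,\dots,a_q$, the definition of $P_z$ shows that $\partial_{a_1}\cdots\partial_{a_q}(f-f_\psi)$ vanishes at $x$ together with its derivatives of order less than $s$. This proves (iii). ∎

**Proposition 4.3.** *If $\Gamma$ is connected with at least two vertices and $c$ controls $f$, then*
$$|T_\Gamma f|\le C\sum_lc_l^\downarrow\,\sigma_l(H)^k.$$

*Proof.* We use induction on the width, which is at most $k-1$. For width $0$ the left side vanishes. Otherwise apply Lemma 4.2.

For $\lambda\in2^{\mathbb Z}$, Proposition 3.2 applies to $(\psi_\lambda-\psi_{\lambda/2})/(C\lambda)$ with $B=\{a:\bar c_a>\lambda/2\}$. The numbers $\psi_\lambda[K(x_i)]$ tend to $0$ as $\lambda\to0$, and they equal $\psi[K(x_i)]$ for large $\lambda$. Summing over $\lambda$ and $V_0$ and using Lemma 4.1, we obtain
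$$|T_\Gamma f_\psi|\le C\sum_{\lambda\in2^{\mathbb Z}}\lambda\sum_{l:\ \bar c_l^\downarrow>\lambda/2}\sigma_l(H)^k\le C\sum_l\bar c_l^\downarrow\,\sigma_l(H)^k .$$

Let $\mathcal T$ be a test. Apply Lemmas 2.1 and 4.1, appending a zero row if necessary. They express $\mathcal Tf_\psi(x)$ as a bounded combination of divided differences of $\psi$ of order $s$, with knots $\pm x_a$ for $a\in\operatorname{supp}\mathcal T$. In each of them some list has two different knots. By (i) and (ii), $C\bar c$ therefore controls $f_\psi$, and hence also $f-f_\psi$.

The induction hypothesis now applies to $f-f_\psi$. Since $\bar c$ is bounded by a sum of $6k+1$ shifts of $c$, replacing $\bar c$ by $c$ in the final estimate costs a factor $C$. ∎

**Corollary 4.4.** *Let $\Gamma$ be connected with $k\ge1$ edges, and let $\|H\|_\nu\le1$. Then*
$$|T_\Gamma f|\le C\,|\partial_{u_1}\cdots\partial_{u_{k-2r}}\mathcal L_1\cdots\mathcal L_rf(x)|$$
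*for some operator as in (2.4) whose matching has at most one short root and is empty if $r=0$.*

*Proof.* If $\Gamma$ has one vertex, then $T_\Gamma f=\sum_aH_{aa}^k\partial_a^kf(x)$. Apply (2.2) to the vectors $u_i=(\varepsilon_i(a)H_{aa})_a$, which satisfy $\nu(u_i)\le1$. If $\Gamma$ is a single edge that is not a loop, then $T_\Gamma f=0$.

In the remaining cases choose tests greedily. Let $\mathcal T_j$ maximize $\gamma_j=|\mathcal T_jf(x)|$ among the tests whose supports are disjoint from those already chosen, and continue as long as possible. Put $c_a=\gamma_j$ on $\operatorname{supp}\mathcal T_j$ and $c_a=0$ elsewhere.

Every test meets a chosen support, and it was still available when the first such support was chosen. So $c$ controls $f$, and Proposition 4.3 gives
$$|T_\Gamma f|\le C\sum_j\sigma_j(H)^k|\mathcal T_jf(x)|.$$

At most $2k$ of the chosen roots are short. At the cost of a factor $C$, we may thus keep a subfamily with a common power $r$ and at most one short root. Write its members as $\mathcal T_j=\partial_{a_{1j}}\cdots\partial_{a_{k-2r,j}}\Lambda_{\alpha_j}^r$, and put
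$$u_i=\sum_j\pm\sigma_j(H)e_{a_{ij}},\qquad\mathcal L_i=\sum_j\pm\sigma_j(H)^2\Lambda_{\alpha_j}.$$
For each $j$, choose the $k-r$ signs as in (2.2) and multiply one of them by the sign of $\mathcal T_jf(x)$. The expectation of $\partial_{u_1}\cdots\partial_{u_{k-2r}}\mathcal L_1\cdots\mathcal L_rf(x)$ is then $\sum_j\sigma_j(H)^k|\mathcal T_jf(x)|$. Some choice of signs attains at least this value. ∎

## 5. Higher Derivatives of Orthogonally Invariant Matrix Functions

We can now prove the main result. Recall that $N_k$ is defined in (2.3), and that $C$ does not depend on $m$, $n$, $\nu$ or $f$.

**Theorem 5.1** (Size of the $k$th Derivative). *Let $f\in C^k(\mathbb R^n)$ be absolutely symmetric, and let $F=f\circ\sigma$ on $\mathbb M_{m,n}$. Then $F\in C^k$, and for every $X$*
$$\|D^kF(X)\|_\nu\le C\,N_k(f,\sigma(X)).\tag{5.1}$$
*If $m\ge n+\lfloor k/2\rfloor$, then also $N_k(f,\sigma(X))\le C\,\|D^kF(X)\|_\nu$.*

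*Proof.* By invariance we may take $X=\operatorname{diag}(x)$ with $x=\sigma(X)$. Suppose first that $x$ is generic and $f$ is any smooth function near $x$. Let $\|H\|_\nu\le1$.

Group the terms of $D^kF(X)[H,\dots,H]$ according to the coincidences among their $2k$ indices. This writes the derivative as a sum of at most $C$ numbers $T_\Gamma f$.

Let $\Gamma$ have $p$ vertices and connected components $\Gamma_1,\dots,\Gamma_t$. Assign the indices in $[m]$ independently and uniformly to sets $S_1,\dots,S_t$. On the block with rows $S_j$ and columns $S_j\cap[n]$, the functional $T_{\Gamma_j}$ is given by a constant coefficient differential operator $T_j$ in the variables $y_a$, $a\in S_j\cap[n]$. The singular values of a direct sum are those of its blocks, so
$$T_\Gamma f=t^p\;\mathbb E\,(T_1\cdots T_tf)(x).$$

Apply Corollary 4.4 on the first block to the function $T_2\cdots T_tf$, with the other variables fixed. At the cost of a factor $C$, this replaces $T_1$ by an operator of the kind in (2.4), acting in the variables of $S_1$. Operators on different blocks commute, so we can treat $T_2,\dots,T_t$ in turn in the same way.

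The resulting matchings have disjoint supports, and their union is a matching. A component contributes at most one short root, and only if it has at least two edges. The union therefore has at most $k/2$ short roots, and (2.4) gives (5.1). The reverse inequality follows from Lemma 2.1 and polarization.

If $f$ is an absolutely symmetric polynomial, then $F$ is a polynomial, and both inequalities extend to all $x$ by continuity. A general $f$ is a limit of such polynomials in $C^k$ on bounded sets. By (2.8) and (5.1), applied at the orders $1,\dots,k$, the corresponding matrix functions converge in $C^k$ on bounded sets. Hence $F\in C^k$, and the inequalities pass to the limit. ∎

Some condition on $m$ is needed for the pointwise lower bound, as the case $m=n=1$ shows. For symmetric matrices no condition is needed.

**Corollary 5.2.** *Let $g\in C^k(\mathbb R^n)$ be symmetric, and let $\lambda(X)$ be the eigenvalue vector of a real symmetric matrix $X$. On the space of symmetric matrices, $\|D^k(g\circ\lambda)(X)\|_\nu$ is within a factor $C$ of*
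$$\max\big|\partial_u^{\,k-2r}\mathcal L^rg(\lambda(X))\big|,$$
*where the maximum is as in (2.3) but uses only the roots $e_a-e_b$.*

*Proof.* Let $g$ be a polynomial and let $X$ have distinct eigenvalues. For large $L$, apply the generic case of (5.1) at $X+LI$ to $f(y)=g(y-L\mathbf 1)$, and restrict to symmetric directions. As $L\to\infty$, every term that contains $\Lambda_{e_a+e_b}$ or $\Lambda_{e_a}$ tends to zero. This proves the upper bound, and (2.5) gives the lower bound. Continuity and approximation finish the proof as before. ∎

Take $g(x)=\sum_a\varphi(x_a)$ and $\nu=\|\cdot\|_{\ell_k}$. Mixed derivatives across different pairs vanish, so (2.7) and Hölder's inequality bound the maximum by $C\|\varphi^{(k)}\|_\infty$. This recovers (1.2). The Hermitian case follows by passing to real matrices of twice the size.

Let $\mathbb D\subset\mathbb M_{m,n}$ be the subspace of matrices supported on the diagonal blocks $\{1,2\},\{3,4\},\dots$ of $[n]$, with a final $1\times1$ block if $n$ is odd. Its dimension is at most $2n$.

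**Theorem 5.3** (Reduction to $2\times2$ Blocks). *For all $m\ge n$ and every absolutely symmetric $f\in C^k(\mathbb R^n)$,*
$$\sup_{X\in\mathbb D}\|D^k(F|_{\mathbb D})(X)\|_\nu\le\sup_{X\in\mathbb M_{m,n}}\|D^kF(X)\|_\nu\le C\sup_{X\in\mathbb D}\|D^k(F|_{\mathbb D})(X)\|_\nu .$$
*These quantities are also within a factor $C$ of $\sup_xN_k(f,x)$.*

*Proof.* Denote the left side by $M$. By (5.1), it suffices to prove $N_k(f,x)\le CM$.

By symmetry and continuity, (2.5) holds at every diagonal matrix. If a matching has only long roots, one simultaneous permutation of rows and columns places all the matrices in (2.5) in $\mathbb D$. The corresponding expressions are therefore at most $CM$.

For a general matching, write $\mathcal L=\mathcal L'+\sum_ah_a^2\Lambda_{e_a}$, where $\mathcal L'$ contains the long roots. The second sum has at most $k/2$ terms, each with $|h_a|\le1$. Expand $\mathcal L^r$ and apply (2.7) to every factor $\Lambda_{e_a}$. Rescaling $y_a$ commutes with $\mathcal L'$. We obtain boundedly many averages of expressions $\partial_{u_1}\cdots\partial_{u_{k-2r'}}(\mathcal L')^{r'}f(y)$ with $\nu(u_i)\le1$, and these have just been bounded. ∎

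We next measure what is lost when $\mathbb D$ is replaced by the diagonal matrices. Let $\mathcal K_k(\nu)$ be the least constant such that
$$\sup_X\|D^kF(X)\|_\nu\le\mathcal K_k(\nu)\sup_x\|D^kf(x)\|_\nu$$
for all absolutely symmetric $f\in C^k$. Put
$$d_\nu=\max_{\nu(h)\le1}|h|,\qquad \ell_\nu^2=\max_{\nu(h)\le1}\ \max_{(I_i)}\ \sum_i\nu(h\mathbf 1_{I_i})^2,$$
where $(I_i)$ runs over the partitions of $[n]$.

**Theorem 5.4.** *For $k\ge2$ and all $m\ge n$,*
$$C^{-1}d_\nu^2\le\mathcal K_k(\nu)\le C\min\{\ell_\nu^2,\,d_\nu^k\}.$$
*In particular, for the Schatten $p$-norm, $1\le p\le\infty$, the constant $\mathcal K_k$ is within a factor $C$ of $n^{\max(0,1-2/p)}$.*

*Proof.* *Upper bounds.* Let $\sup\|D^kf\|_\nu\le1$. The bound $Cd_\nu^k$ follows from (2.8) and (5.1).

For the other bound, fix a generic $x$ and data $u,h,(\alpha_j)$ as in (2.3). Let $v_j$ and $u_j$ be the coefficients of $x$ and $u$ along $\alpha_j$. Let $\gamma(t)$ be obtained from $x+tu$ by (2.6). Its coefficient along $\alpha_j$ is
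$$v_j(t)=(v_j^2+2tu_jv_j+t^2w_j^2)^{1/2},\qquad w_j=(u_j^2+2h_j^2/|\alpha_j|^2)^{1/2},$$
and $\nu(w)\le C$. We have
$$(f\circ\gamma)^{(k)}(0)=\sum_r\frac{k!}{r!\,(k-2r)!}\,\partial_u^{\,k-2r}\mathcal L^rf(x).$$
Replacing $h$ by $\vartheta h$, $0\le\vartheta\le1$, separates the terms of this sum. It is therefore enough to bound the left side by $C\ell_\nu^2$.

Discard the indices with $w_j=0$. For $i\in\mathbb Z$, put $I_i=\{j:2^i\le v_j/w_j<2^{i+1}\}$ and $\omega_i=\nu(w\mathbf 1_{I_i})$. Let $x^i$ be obtained from $x$ by setting $v_j=0$ for $j\in I_{<i}=\bigcup_{i'<i}I_{i'}$. Let $P_i$ be the Taylor polynomial of $f$ of degree $k-1$ at $x^i$.

The polynomial $Q_i=P_i-P_{i+1}$ is even in each coordinate $v_j$ with $j\in I_{<i}$. Since $\nu(x^i-x^{i+1})\le C2^i\omega_i$, Taylor's formula gives $\|DQ_i\|_\nu\le C2^{i(k-1)}\omega_i$ on any complex $\nu$-ball of radius $C2^i$ about $x^i$.

Let $\gamma_i$ be obtained from $\gamma$ by replacing $v_j(t)$ by $v_j+tu_j$ for $j\notin I_{<i}$. By evenness, $Q_i\circ\gamma_i$ is a polynomial of degree less than $k$, and $Q_i\circ\gamma$ is holomorphic for $|t|\le2^{i-1}$. On this disc both curves stay within $\nu$-distance $C2^i$ of $x^i$, and
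$$\nu(|\gamma(t)-\gamma_i(t)|)\le C2^i\sum_{i'\ge i}2^{i-i'}\omega_{i'},$$
where the modulus is taken entrywise. Cauchy's estimate yields
$$|(Q_i\circ\gamma)^{(k)}(0)|\le C\omega_i\sum_{i'\ge i}2^{i-i'}\omega_{i'}.$$

For very large $i$, the function $P_i\circ\gamma$ is a polynomial of degree less than $k$. For very negative $i$, we have $((f-P_i)\circ\gamma)^{(k)}(0)=\partial_u^kf(x)$. Summing over $i$ gives
$$|(f\circ\gamma)^{(k)}(0)|\le1+C\sum_i\omega_i^2\le C\ell_\nu^2 .$$

*Lower bound.* Since $\mathcal K_k\ge1$, we may assume $n\ge3$. Let $N=\lfloor(n-1)/2\rfloor\geq n/4$ and $\epsilon_j=(4N)^{-j}$. Choose $\varphi\in C_c^\infty((-2,2)^2)$, even in its first variable, with $\varphi(v,z)=|v|z^{k-2}$ for $\frac12\le|v|\le\frac32$ and $|z|\le1$. Choose an even smooth $\chi$ with values in $[0,1]$, equal to $1$ near $\pm1$ and supported in $\{\frac12<|v|<\frac32\}$. Put
$$g(v,z)=\sum_{j=1}^N\epsilon_j^k\,\varphi(v_j/\epsilon_j,z/\epsilon_j)\prod_{i<j}\chi(v_i/\epsilon_i).$$

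At a given point, consider the summands whose supports contain it. In all but the last of them, the factor $\varphi$ is locally a polynomial of degree $k-1$. In a $k$th derivative of such a summand, at least one derivative must fall on a factor $\chi$, so the summand contributes at most $C/N$. The last summand contributes at most $C$. Thus $\|D^kg\|_{\ell_\infty}\le C$.

Take $b\in\mathbb R^n$ nonincreasing, with $b_{2j-1}=b_{2j}$ for $j\le N$, and with $b_n$ and all other consecutive differences equal to $10L$. Set $v_j=(y_{2j-1}-y_{2j})/2$ and $z=y_n-b_n$. Define
$$f_0(y)=g(v,z)\prod_a\chi_*((y_a-b_a)/L),$$
where $\chi_*\in C_c^\infty(-1,1)$ has values in $[0,1]$ and equals $1$ near $0$. For large $L$ we still have $\|D^kf_0\|_{\ell_\infty}\le C$. The distinct images of $f_0$ under signed permutations have disjoint supports. Their sum $f$ is absolutely symmetric, and $\|D^kf\|_\nu\le C$ because $\nu\ge\|\cdot\|_{\ell_\infty}$.

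Let $\alpha_j=e_{2j-1}-e_{2j}$ and $x=b+\sum_j\epsilon_j\alpha_j$. Near $x$ we have $f=z^{k-2}\sum_j\epsilon_jv_j$, so
$$\partial_n^{k-2}\mathcal Lf(x)=\tfrac12(k-2)!\,|h|^2.$$
Take for $h$ the $N$ entries of largest modulus of a vector attaining $d_\nu$. Then $|h|^2\ge d_\nu^2/4$, and Lemma 2.1 gives $\mathcal K_k\ge d_\nu^2/C$.

Finally, for the $\ell_p$ norm, both $d_\nu^2$ and $\ell_\nu^2$ equal $n^{\max(0,1-2/p)}$. ∎

As an application, we obtain an explicit neighborhood on which the second-order sufficient condition for (P) yields quadratic growth. For $k=3$, the quantity $N_3$ involves only the two expressions $\partial_u^3f$ and $\partial_u\mathcal Lf$.

**Corollary 5.5.** *Let $\phi$ and $f$ be $C^3$, and let $X_0$ be a stationary point of* (P). *Suppose that $D^2(\phi+F)(X_0)[H,H]\ge\mu\|H\|_\nu^2$ for some $\mu>0$ and all $H$. Suppose also that $\|D^3\phi(X)\|_\nu\le L_0$ for $\|X-X_0\|_\nu\le\epsilon$, and that $N_3(f,y)\le L$ for $\nu(y-\sigma(X_0))\le\epsilon$. Then*
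$$(\phi+F)(X)\ge(\phi+F)(X_0)+\frac\mu3\|X-X_0\|_\nu^2$$
*whenever $\|X-X_0\|_\nu\le\min\{\epsilon,\ \mu/(L_0+CL)\}$.*

*Proof.* Mirsky's inequality $\nu(\sigma(X)-\sigma(X_0))\le\|X-X_0\|_\nu$ and (5.1) give $\|D^3(\phi+F)\|_\nu\le L_0+CL$ on this ball. Now apply Taylor's formula. ∎

## 6. Conclusion

The curvature term of second-order analysis, iterated over disjoint pairs of singular values, bounds every derivative of an orthogonally invariant function in every orthogonally invariant norm, with no dependence on the dimension. Uniform bounds on derivatives are therefore decided by direct sums of $2\times2$ matrices, whereas diagonal matrices can underestimate them by a factor of order $n$. We have not tried to optimize the dependence on $k$. For norms other than the Schatten norms, Theorem 5.4 may leave a gap between $d_\nu^2$ and $\min\{\ell_\nu^2,d_\nu^k\}$.
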